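# Iteratively Reweighted Shrinkage with Truncated Inner Solves: A Sharp Convergence Threshold

Claude

*Autonomous unpublished manuscript*

***Abstract*— Iteratively reweighted shrinkage (IRS) minimizes a least-squares term plus a separable penalty by solving linear systems whose weights blow up at zero. The optimality result of Figueiredo, Bioucas-Dias, and Nowak for IRS assumes that the iterates converge and that each system is solved exactly. We remove both assumptions, without smoothing the weights. For every convex even penalty with positive nonincreasing weights, two computable tests on the inner solve force convergence to a global minimizer, provided no component becomes exactly zero. We then classify inner solvers that restart from the current iterate and use the standard diagonal preconditioner. For convex Gaussian scale mixture penalties with a corner at the origin, such as ℓ₁, a contractive stationary solver with error polynomial $P$ reaches a minimizer for almost every observation and starting point if and only if $P(1)\le 1/2$. Convergence is then linear. A fixed number of conjugate gradient steps has this property on all such problems if and only if that number is odd.**

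## I. Introduction

Wavelet-based image restoration leads to large penalized least-squares problems in which the penalty is often not differentiable at zero. Majorizing the penalty by a quadratic gives the majorization-minimization (MM) method known as *iteratively reweighted shrinkage* (IRS) [3], [5]. Its weights grow without bound as coefficients approach zero, so a coefficient may be held near zero when it should move away.

Figueiredo, Bioucas-Dias, and Nowak [5] studied this singularity issue. Their main result, [5, Prop. 4], concerns convex penalties and a starting point without zero components. It says that *if* IRS converges, then its limit is almost surely a global minimizer. It also requires the *exact* solution of each reweighted system, whereas in imaging one can afford only a few inner iterations. This paper determines when such truncated schemes reach a minimizer.

### A. Convergence Without Exact Solves

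We give two tests for an inner solve. The first asks for sufficient decrease of the majorizer. The second asks, roughly, that each component of the linear residual be halved or change sign. For any convex even penalty with positive nonincreasing weights, a sequence that passes both tests and avoids exact zeros has finite length and converges to a global minimizer. The minimizer need not be unique, and the relative inner accuracy need not improve along the iterations.

### B. A Threshold for Truncated Solvers

Suppose now that the penalty is also analytic away from zero and has a corner there. Let the inner solver restart from the current iterate at each reweighting, with the preconditioner of [5]. For any matrix of norm at most one without zero columns, we prove that

a) a contractive stationary solver with error polynomial $P$ yields convergence to a minimizer, for almost every observation and starting point, exactly when $P(1)\le1/2$;

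b) any odd number of conjugate gradient (CG) steps has the same property;

c) in these successful cases the convergence is linear.

For every even number of CG steps, we construct an ℓ₁ problem on which the method fails for an open set of observations and starting points. In the failures the objective decreases, no component ever vanishes, and the iterates converge to a point that is not optimal. The conclusion of [5, Prop. 4] therefore does not extend to all monotone truncations of IRS.

### C. Scope of the Results

Arithmetic is exact throughout, and the constants in the linear rate depend on the data and the starting point. For a *prescribed* starting point, such as the constant vector used in [5], we prove that exact zeros are almost surely avoided only for generalized Gaussian penalties and stationary solvers. In the other cases we need either a generic starting point or a simple safeguard on the step length.

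### D. Outline of the Paper

Section II sets up the problem and reviews earlier work. Section III treats general inexact steps, and Section IV proves the classification. Section V applies it to specific algorithms, and Section VI concludes. Proofs of the propositions are in Appendix A.

## II. Problem Formulation

### A. Objective Function and Penalties

Given $y\in\mathbb R^m$ and $\lambda>0$, we minimize

$$L(\theta)=\tfrac12\|y-A\theta\|^2+\lambda\sum_{i=1}^n C(\theta_i). \tag{1}$$

In deconvolution, $A$ is the product of a blur and a wavelet synthesis operator. We assume throughout that $\|A\|_2\le1$ and that the columns $a_i$ of $A$ are nonzero. A statement that holds for Lebesgue-almost every $y$ holds with probability one under the Gaussian noise model of [5].

*Definition 1:* A penalty $C:\mathbb R\to\mathbb R$ is *admissible* if it is even, convex, zero at the origin, continuously differentiable on $(0,\infty)$, and its weight $\Upsilon(s)=\lambda C'(s)/s$ is positive and nonincreasing on $(0,\infty)$. It is *singular analytic* if, in addition, it is real analytic on $(0,\infty)$ and $\Upsilon(0^+)=\infty$. We write $\delta=C'(0^+)$.

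The generalized Gaussian penalties $|s|^p$, $1\le p<2$, are singular analytic. So is every convex Gaussian scale mixture penalty with unbounded weights. Indeed, such a density is a Laplace transform in $s^2$, hence analytic and log-convex in $s^2$.

For admissible $C$, the function $L$ is convex and coercive. Let $L^*$ be its minimum. With $g=A^T(y-A\theta)$, the point $\theta$ is a minimizer if and only if [5, Prop. 3]

$$g_i=\lambda C'(\theta_i)\ \text{ when }\theta_i\ne0,\qquad |g_i|\le\lambda\delta\ \text{ when }\theta_i=0. \tag{2}$$

### B. The Reweighted System

Let $\Omega$ be the set of vectors with no zero component, and let $G=A^TA$. For $\theta\in\Omega$, define

$$D=\operatorname{diag}\big(\Upsilon(|\theta_i|)\big),\quad E=D^{-1},\quad F=(I+D)^{-1},\quad S=G+D. \tag{3}$$

We write $D_i,E_i,F_i$ for diagonal entries and $\|x\|_S^2=x^TSx$. The gradient and its weighted norm are

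$$d=\nabla L(\theta)=S\theta-A^Ty,\qquad \gamma(\theta)=\|d\|_E .$$

Since $u\mapsto C(\sqrt u)$ is concave,

$$L(x)\le Q(x;\theta):=L(\theta)+d^T(x-\theta)+\tfrac12\|x-\theta\|_S^2. \tag{4}$$

Exact IRS moves to the minimizer $\bar\theta=S^{-1}A^Ty$ of $Q(\cdot\,;\theta)$. A generalized MM step moves to an approximation $x$, with residual $r=Sx-A^Ty$. The residual at the warm start $x=\theta$ is $d$.

### C. Related Results and Approaches

For exact solves and the ℓ₁ penalty, convergence was studied by Fuchs [7]. Rajaratnam *et al.* [12, Thm. 8] proved it from a random start, for columns in general position and under a mild condition on $A^Ty$. Straszak and Vishnoi [13] proved convergence of a basis pursuit variant with damped weights.

The inexact analyses known to us keep the weights finite. Voronin and Daubechies [15] treat a one-step scheme with a vanishing smoothing parameter, and obtain convergence of the iterates when the minimizer is unique. Fornasier *et al.* [6] combine smoothing with CG tolerances that tend to zero. Labat and Idier [11] study truncated half-quadratic methods for smooth penalties. The threshold found here is caused by the unbounded weights, which these settings exclude.

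We borrow several ideas. Repulsion from nonoptimal singular points goes back to Kuhn's analysis of the Weiszfeld algorithm [10]. The passage from a gradient inequality to finite length is the Łojasiewicz argument [1]. Our gradient inequality is inspired by the sublevel-set viewpoint of [4] and by Hoffman's bound [8]. The generic rank property used for ℓ₁ appears in [14], and the continuation property used in Appendix A.6 is classical [9].

## III. Convergence of Generalized MM Steps

### A. Two Tests on the Inner Solve

Consider the following conditions on a step from $\theta$ to $x$:

$$L(\theta)-Q(x;\theta)\ge\kappa\, d^TFd, \tag{5}$$

$$d_i\,r_i\le\eta\, d_i^2+\varepsilon\qquad\text{for all }i. \tag{6}$$

*Definition 2:* A sequence $(\theta^{(t)})_{t\ge0}$ in $\Omega$ is *$\eta$-accurate* if its steps satisfy (5) with a fixed $\kappa>0$, and (6) with tolerances $\varepsilon=\varepsilon_t\to0$.

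If $d=0$, then $\theta$ is already optimal. Otherwise, for $\kappa=1/4$, $\eta=1/2$ and $\varepsilon>0$, every $x$ near $\bar\theta$ passes both tests, because $S^{-1}\succeq F$. Any convergent inner method thus passes them after finitely many iterations.

### B. Convergence and Rate

Convex functions need not satisfy a Kurdyka–Łojasiewicz inequality [4], and the norm defining $\gamma$ degenerates on the coordinate hyperplanes. The separable structure of (1) overcomes both obstacles.

*Proposition 1:* Let $C$ be admissible and fix $y$. There are $\tau_0>0$, a power of two $N$, and a nondecreasing function $\Psi:[0,\tau_0]\to\mathbb R$ such that every $\theta\in\Omega$ with $\tau=L(\theta)-L^*\in(0,\tau_0]$ satisfies

$$\tau\le\gamma(\theta)\,\big[\Psi(\tau)-\Psi(\tau/N)\big]. \tag{7}$$

*Proposition 2:* Let $C$ be admissible and $y$ arbitrary. Suppose that $\eta\le1/2$, or that $\delta=0$ and $\eta<1$. Then every $\eta$-accurate sequence satisfies $\sum_t\|\theta^{(t+1)}-\theta^{(t)}\|<\infty$ and converges to a global minimizer of $L$.

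*Proposition 3:* Let $C$ be singular analytic. For almost every $y$, every sequence covered by Proposition 2 converges linearly: its distance to the limit is $O(\rho^t)$ for some $\rho<1$.

### C. A Safeguard Against Exact Zeros

Membership in $\Omega$ can always be enforced. If the candidate $x$ has a zero component, replace it by $\theta+\omega_t(x-\theta)$, where $\omega_t\in[1/2,1]$ and $\omega_t\to1$. At most $n$ values of $\omega_t$ produce a zero.

By convexity, (5) survives with $\kappa/2$. The new residual is $(1-\omega_t)d+\omega_tr$, and $d$ is bounded on sublevel sets, so (6) survives with another vanishing tolerance. With this safeguard, Proposition 2 applies to every observation and every starting point in $\Omega$.

## IV. Polynomial Inner Solvers

### A. Update Rule

We now drop the safeguard and fix the number of inner iterations. Preconditioning by $F$, as in [5], gives the matrix $K=FS$, whose spectrum lies in $(0,1]$. We study the iteration $\theta^{(t+1)}=T(\theta^{(t)})$, where

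$$T(\theta)=\bar\theta+P(K)(\theta-\bar\theta). \tag{8}$$

*Definition 3:* A *stationary solver* is given by a fixed real polynomial $P$ with $P(0)=1$ and $|P|<1$ on $(0,1]$. We also include the exact solver, $P\equiv0$. The solver *CG-$M$*, $M\ge1$, chooses at each step a polynomial of degree at most $M$, with $P(0)=1$, that minimizes $\|P(K)(\theta-\bar\theta)\|_S$.

CG-$M$ consists of $M$ preconditioned CG iterations started at $\theta$. If $P(z)=1-zq(z)$, then $T(\theta)=\theta-q(K)Fd$, so $\bar\theta$ is never computed.

*Proposition 4:* Let $C$ be admissible, and fix $y$ and a sublevel set of $L$. Put $\eta=P(1)$ for a stationary solver, and $\eta=0$ for CG-$M$ with $M$ odd. There are $\kappa,b>0$ such that, for every $\theta\in\Omega$ in the sublevel set, $x=T(\theta)$ satisfies (5), and (6) with $\varepsilon=b\,\gamma(\theta)$. Every orbit that stays in $\Omega$ is $\eta$-accurate.

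### B. Singularities

The argument given for [5, Prop. 2] shows that, for fixed weights, the observations producing a zero lie in finitely many hyperplanes. From the second iteration on, the weights depend on $y$, so a further argument is needed. We prove what we use independently.

*Proposition 5:* Let $C$ be singular analytic, and use a stationary solver or CG-$M$. For almost every $y$, the orbit of almost every $\theta^{(0)}$ stays in $\Omega$.

*Proposition 6:* Let $C(s)=|s|^p$ with $1\le p<2$. Fix $\theta^{(0)}\in\Omega$ and a stationary solver. Suppose that $P\equiv0$, or that $P(z)=1-z$, or that all components of $\theta^{(0)}$ have the same modulus. Then, for almost every $y$, the orbit stays in $\Omega$.

### C. Convergence to Nonoptimal Points

Avoiding exact zeros is not enough. A small coefficient with the wrong sign has to cross zero, and a weak inner solve may only shrink it.

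*Proposition 7:* Let $C$ be admissible with $\delta>0$, and use a stationary solver with $P(1)>1/2$. For every $A$, there are a nonempty open set $Y\subset\mathbb R^m$, an open orthant $O$, and $\varepsilon>0$ with the following property. If $y\in Y$, $\theta^{(0)}\in O$ and $\|\theta^{(0)}\|_\infty<\varepsilon$, then the orbit stays in $O$ and converges to $0$, which is not a minimizer. If no column of $A$ is the negative of another, $O$ can be the positive orthant.

*Proposition 8:* Let $C(s)=|s|$ and $\lambda=1$. For every even $M$, there are a diagonal matrix $A$ of order $M+1$ and a nonempty open set of pairs $(y,\theta^{(0)})$ for which CG-$M$ stays in $\Omega$ and converges to a point that is not a minimizer.

### D. The Classification

Call a solver *reliable* for $(A,\lambda,C)$ if, for almost every $y$, the orbit of almost every starting point converges to a global minimizer.

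**Theorem 1:** *Let $C$ be singular analytic, and let $A$ have norm at most one and no zero column.*

*(i) A stationary solver is reliable for $(A,\lambda,C)$ if and only if $\delta=0$ or $P(1)\le1/2$.*

*(ii) CG-$M$ is reliable for all such triples if and only if $M$ is odd.*

*(iii) For reliable stationary solvers, and for CG-$M$ with $M$ odd, convergence is linear for almost every $y$ and almost every starting point.*

*(iv) Under the hypotheses of Proposition 6, a reliable stationary solver converges linearly to a global minimizer from the prescribed starting point, for almost every $y$.*

*Proof:* By Proposition 5, or Proposition 6 for (iv), the orbit stays in $\Omega$. Proposition 4 makes it $\eta$-accurate, and Propositions 2 and 3 give the positive statements. Propositions 7 and 8 give the negative ones. ■

## V. Summary of Algorithms and Computational Cost

The algorithm IRS-1 of [5] has $P(z)=1-z$. The inner recursion of IRS-2 [5, Eq. (35)] has error polynomials satisfying

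$$P_{k+1}(z)=(\alpha-\beta z)P_k(z)+(1-\alpha)P_{k-1}(z).$$

Suppose it is restarted at each reweighting, with the customary first step $P_0=1$, $P_1(z)=1-\beta z/\alpha$. The classical optimal parameters for a spectral interval $[\xi,1]$, $0<\xi<1$, are [2]

$$\varrho=\frac{1-\sqrt\xi}{1+\sqrt\xi},\qquad\alpha=1+\varrho^2,\qquad\beta=(1+\varrho)^2 .$$

Put $a=2/\alpha-1\in(0,1)$ and $x=(\alpha-\beta z)/(2\varrho)$. In terms of the Chebyshev polynomials $\mathsf T_M$ and $\mathsf U_M$, the recursion gives

$$P_M(z)=\varrho^M\big[a\,\mathsf U_M(x)+(1-a)\,\mathsf T_M(x)\big].$$

As $z$ ranges over $(0,1]$, $x$ ranges over $[-1,x_0)$, where $x_0=\alpha/(2\varrho)>1$. There, both Chebyshev polynomials are smaller in modulus than at $x_0$. Hence $|P_M(z)|<P_M(0)=1$, and Theorem 1 applies with

$$P_M(1)=(-\varrho)^M(1+aM). \tag{9}$$

Every odd $M$ is therefore reliable. If $\delta>0$, every even $M\le1/(4\sqrt\xi)$ is unreliable, because then $\varrho^M\ge1-2M\sqrt\xi\ge1/2$. The modulus of (9) decreases with $M$. For $\xi=0.01$ we have $P_8(1)\approx0.52$ and $P_{10}(1)\approx0.40$, so the unreliable values are exactly $2,4,6,8$.

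TABLE I. RELIABILITY FOR SINGULAR ANALYTIC PENALTIES WITH $\delta>0$

| Algorithm | Reliable for every $A$ |
|---|---|
| Exact IRS | yes |
| IRS-1 | yes |
| Restarted IRS-2, $M$ steps, parameters above | iff $M$ is odd or $\varrho^M(1+aM)\le1/2$ |
| CG-$M$ | yes for odd $M$; no for even $M$, already for ℓ₁ |

The form of IRS-2 in [5, Table I] carries its memory across reweightings and is not of type (8). Section III covers it when the inner loop is stopped by (5)–(6) and the safeguard is used.

Failure can affect many coefficients. Take $A=I$, the ℓ₁ penalty, and $P(1)=0.9$. Then $K=I$, and a positive component is multiplied by $0.9+0.1\,y_i/(\theta_i+\lambda)$. From any positive start, every component with $-9\lambda<y_i<-\lambda$ tends to zero, although its optimal value is $y_i+\lambda$.

The remedies are cheap. Making $M$ odd costs at most one more product with $G$ per reweighting. Tests (5)–(6) on an accepted step cost $O(n)$ operations, because $L(\theta)-Q(x;\theta)=-\frac12(d+r)^T(x-\theta)$ and $Gx$ is needed for the next gradient anyway.

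## VI. Concluding Remarks

For admissible penalties, unsmoothed IRS converges to a global minimizer under two checkable conditions on its inner solves, as long as exact zeros are avoided. For singular analytic penalties with a corner, the reliability of a restarted stationary solver depends only on $P(1)$. The eigenvalue $1$ is the one associated with vanishing coefficients, and the bound $1/2$ is what allows them to change sign.

We leave open whether Proposition 6 extends to all convex Gaussian scale mixtures, and how IRS-2 behaves with carried-over memory and a fixed number of inner steps.

## Appendix A: Proofs

### A.1. Proof of Proposition 1

*Proof:* Fix a minimizer $\theta^*$, and put $\mu=A\theta^*$ and $g=A^T(y-\mu)$. By (2), the convex functions

$$\varphi_i(s)=\lambda C(s)-\lambda C(\theta_i^*)-g_i(s-\theta^*_i)$$

are nonnegative. Expanding the square in (1) gives

$$L(x)-L^*=\tfrac12\|Ax-\mu\|^2+\sum_i\varphi_i(x_i). \tag{10}$$

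Let $R$ bound $\|x\|_\infty$ on $\{L\le L^*+1\}$. For $0\le\tau\le1$, let $X(\tau)$ be the set of $x$ such that

$$|(Ax-\mu)_j|\le\sqrt{2\tau},\qquad\varphi_i(x_i)\le\tau,\qquad|x_i|\le R\qquad\text{for all }i,j.$$

The last two conditions confine $x_i$ to a nonempty compact interval. Hence $X(\tau)=\{x:Bx\le h(\tau)\}$, where $B$ stacks $A,-A,I,-I$, and each entry of $h$ is nondecreasing and continuous at $0$.

Choose a power of two $N\ge2(m+n)$. Let $\tau=L(\theta)-L^*\in(0,1]$ and $\sigma=\tau/N$. By (10), $\theta\in X(\tau)$, and $L\le L^*+\tau/2$ on $X(\sigma)$.

We seek $x\in X(\sigma)$ with $|x_i-\theta_i|\le\zeta\sqrt{|\theta_i|}$ for all $i$, where $\zeta\ge0$. By separation of a compact convex set from the nonpositive orthant, such an $x$ exists if and only if

$$v^T\theta-u^Th(\sigma)\le\zeta\sum_i|v_i|\sqrt{|\theta_i|}\qquad\text{for all }u\ge0,\text{ where }v=B^Tu. \tag{11}$$

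The orthant $u\ge0$ is a finite union of polyhedral cones on which the entries of $v$ have fixed weak signs. On each cone, (11) is linear in $u$. It therefore suffices to check a finite set $U$ of generators, which depends only on $A$.

For $u\in U$, put $f_u=u^Th$. Choose $\tau_0\in(0,1]$ such that $f_u(\tau_0)\le f_u(0)/4$ whenever $f_u(0)<0$, and assume $\tau\le\tau_0$. Let $\chi(s)=\operatorname{sign}(s)\sqrt{|s|}$ and $z=v^T\theta$, so that $z\le f_u(\tau)$. We claim that

$$z-f_u(\sigma)\le3\sqrt{|z|}\,\big[\chi(f_u(\tau))-\chi(f_u(\sigma))\big]. \tag{12}$$

This is clear if $z\le f_u(\sigma)$. Otherwise, either $0\le f_u(\sigma)<z$, or $f_u(0)\le f_u(\sigma)<z\le f_u(0)/4<0$. In both cases $|f_u(\sigma)|\le4|z|$, and

$$z-f_u(\sigma)=\big(\sqrt{|z|}+\sqrt{|f_u(\sigma)|}\big)\big[\chi(z)-\chi(f_u(\sigma))\big],$$

which gives (12).

Let $v_0$ be the smallest nonzero modulus of an entry of $B^Tu$, over $u\in U$. Then

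$$\Big(\sum_i|v_i|\sqrt{|\theta_i|}\Big)^2\ge\sum_iv_i^2|\theta_i|\ge v_0|z|.$$

Thus (11) holds with $\zeta=\Psi_0(\tau)-\Psi_0(\sigma)$, where $\Psi_0=3v_0^{-1/2}\sum_{u\in U}\chi\circ f_u$. For the resulting $x$, convexity and $|\theta_i|\le\lambda C'(R)E_i$ give

$$\frac\tau2\le d^T(\theta-x)\le\zeta\sum_i|d_i|\sqrt{|\theta_i|}\le\zeta\sqrt{n\lambda C'(R)}\;\gamma(\theta).$$

This is (7), with $\Psi=2\sqrt{n\lambda C'(R)}\,\Psi_0$. ■

### A.2. Proof of Proposition 2

*Proof:* Write $\Delta=\theta^{(t+1)}-\theta^{(t)}$, $\gamma_t=\gamma(\theta^{(t)})$ and $\tau_t=L(\theta^{(t)})-L^*$. Other quantities refer to step $t$.

*Descent.* By (4) and (5), the iterates stay in a compact sublevel set. There $D\succeq\upsilon I$ for some $\upsilon>0$, so $F\succeq k_0E$ with $k_0=\upsilon/(1+\upsilon)$. Condition (5) also implies $\frac12\|\Delta\|_D^2\le-d^T\Delta\le\gamma_t\|\Delta\|_D$. Consequently,

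$$\tau_t-\tau_{t+1}\ge\kappa k_0\gamma_t^2,\qquad\|\Delta\|\le2\gamma_t/\sqrt\upsilon. \tag{13}$$

Hence $\gamma_t\to0$ and $\Delta\to0$. This part uses only (5).

*Convergence of $A\theta^{(t)}$.* Since $\gamma_t\to0$, every limit point satisfies the first condition in (2). It therefore minimizes $L$ on the coordinate subspace given by its support. All minimizers on one subspace have the same image under $A$, by strict convexity of the squared norm. So $A\theta^{(t)}$ has finitely many limit points.

A bounded sequence with vanishing increments has a connected set of limit points. Thus $A\theta^{(t)}$ converges, and $A^T(y-A\theta^{(t)})$ tends to some $g$.

*Optimality.* Suppose that a limit point has $i$th component zero while $|g_i|>\lambda\delta$. Changing the signs of $a_i$ and $\theta_i$ if necessary, assume $g_i>\lambda\delta$. Any nonzero limit value $s$ of $\theta_i^{(t)}$ solves $\lambda C'(s)=g_i$, and these solutions are bounded away from zero. By connectedness, $\theta_i^{(t)}\to0$. It follows that

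$$d_i=\lambda\delta\operatorname{sign}\theta_i^{(t)}-g_i+o(1)$$

is eventually negative and bounded away from zero. Test (6) gives $r_i\ge\eta d_i-o(1)$. Since $r=d+S\Delta$ and $G\Delta\to0$,

$$D_i\Delta_i\ge(1-\eta)\big(g_i-\lambda\delta\operatorname{sign}\theta_i^{(t)}\big)-o(1).$$

For large $t$, a positive $\theta_i^{(t)}$ therefore increases. A negative one has $D_i\theta_i^{(t)}=-\lambda\delta+o(1)$, so

$$D_i\theta_i^{(t+1)}\ge(1-\eta)g_i-\eta\lambda\delta-o(1)>0$$

under either hypothesis on $\eta$. The component is thus eventually positive and increasing, which contradicts $\theta_i^{(t)}\to0$. All limit points satisfy (2), and $\tau_t\to0$.

*Finite length.* If $\tau_t=0$, then $\gamma_t=0$. If $0<\tau_t\le\tau_0$, where $\tau_0$ here denotes the constant of Proposition 1, then (7) and (13) give

$$\kappa k_0\gamma_t\le\frac{\tau_t-\tau_{t+1}}{\tau_t}\big[\Psi(\tau_t)-\Psi(\tau_t/N)\big].$$

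Let $s_j$ be that constant multiplied by $2^{-j}$, and sum over the indices with $s_{j+1}<\tau_t\le s_j$. Their decrements total at most $s_j$, so the sum is at most $2[\Psi(s_j)-\Psi(s_{j+1}/N)]$. These bounds telescope over $j\ge0$, because $N$ is a power of two and $\Psi$ is monotone and bounded. Hence $\sum_t\gamma_t<\infty$, and (13) gives finite length. ■

### A.3. Proof of Proposition 3

*Proof:* Use the limit as $\theta^*$ in (10). It suffices to show that each $\theta\in\Omega$ near $\theta^*$ admits a minimizer $x$ with

$$\|\theta-x\|_D^2=O(\tau),\qquad\tau=L(\theta)-L^*. \tag{14}$$

Indeed, $\tau\le d^T(\theta-x)\le\gamma(\theta)\|\theta-x\|_D$ then gives $\tau=O(\gamma(\theta)^2)$. By (13), $\tau_t$, $\gamma_t$ and the step lengths decay geometrically.

By analyticity, either $C$ is a multiple of $|s|$, or $C''$ has only isolated zeros in $(0,\infty)$.

*The ℓ₁ case.* Absorb the multiple into $\lambda$. Let $\mathcal I$ be the support of $\theta^*$ and $\mathcal J=\{i:|g_i|=\lambda\}\supset\mathcal I$. Then

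$$y\in\{w:A_{\mathcal J}^Tw=g_{\mathcal J}\}+\operatorname{range}A_{\mathcal I}.$$

This affine space has dimension at most $m-\operatorname{rank}A_{\mathcal J}+\operatorname{rank}A_{\mathcal I}$, and only finitely many such spaces occur. Outside a null set of $y$, we thus have $\operatorname{range}A_{\mathcal I}=\operatorname{range}A_{\mathcal J}$.

Here $\varphi_i(s)=|s|(\lambda-g_i\operatorname{sign}s)$. Form $\tilde x$ from $\theta$ by setting to zero each component with $\varphi_i(\theta_i)>0$. These components lie outside $\mathcal I$ and are $O(\tau)$ by (10). The vector $\tilde x$ is supported in $\mathcal J$, so $A\tilde x-\mu$ lies in $\operatorname{range}A_{\mathcal I}$. Its norm is $O(\sqrt\tau)$.

A correction of size $O(\sqrt\tau)$ on $\mathcal I$ now gives $x$ with $Ax=\mu$. Near $\theta^*$ the correction changes no sign, so $x$ is a minimizer by (10). Each removed component contributes $\lambda|\theta_i|=O(\tau)$ to (14), and $D_i$ is bounded on $\mathcal I$. This proves (14).

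*The strictly convex case.* The inverse $\psi$ of the subdifferential $\lambda\partial C$ is single-valued. It is continuously differentiable on the open set

$$V=(-\lambda\delta,\lambda\delta)\cup\{\lambda C'(s):s\ne0,\ C''(s)>0\},$$

and the rest of its domain is a countable set $\Gamma$. With $w=y-A\theta^*$, condition (2) reads $y=w+\sum_ia_i\psi(a_i^Tw)$.

Prescribe values in $\Gamma$ for a nonempty subset of the numbers $a_i^Tw$, and require the others to lie in $V$. Then $w$ ranges over a relatively open part of a proper affine subspace, on which $y$ is a $C^1$ function of $w$. The corresponding $y$ form a null set. There are countably many prescriptions, so for almost every $y$ all $g_i$ lie in $V$.

Take $x=\theta^*$. If $\theta_i^*=0$, then $\varphi_i(s)\ge(\lambda\delta-|g_i|)|s|$ with a positive coefficient, so $D_i\theta_i^2=\lambda C'(\theta_i)\theta_i=O(\tau)$. If $\theta_i^*\ne0$, then $C''(\theta_i^*)>0$, so $(\theta_i-\theta_i^*)^2=O(\tau)$, and $D_i$ is bounded. Again (14) holds. ■

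### A.4. Proof of Proposition 4

*Proof:* On the sublevel set, $k_0(I+D)\preceq S\preceq I+D$, with $k_0$ as in A.2. Thus $K$ is self-adjoint for the $S$ inner product, with spectrum in $[k_0,1]$. It follows that

$$\|T(\theta)-\bar\theta\|_S\le\rho\,\|\theta-\bar\theta\|_S.$$

For a stationary solver, $\rho=\max_{[k_0,1]}|P|<1$. For CG, comparison with the polynomial $1-z$ gives $\rho=1-k_0$. Therefore

$$L(\theta)-Q(T(\theta);\theta)\ge\tfrac12(1-\rho^2)\,d^TS^{-1}d\ge\tfrac12(1-\rho^2)\,d^TFd,$$

which is (5).

Next, $r=P(SF)d$ and $SF=I-(I-G)F$. Writing $P(z)=P(1)+(1-z)\tilde P(z)$, we obtain

$$r=P(1)\,d+\tilde P(SF)(I-G)Fd. \tag{15}$$

Here $\|SF\|\le2$, $\|Fd\|\le\gamma(\theta)$, and $d$ is bounded. This proves (6) for stationary solvers.

For CG, (6) is immediate if $T(\theta)=\bar\theta$. Otherwise, the spectral measure $\nu$ of $\theta-\bar\theta$ has more than $M$ atoms. By minimality, $P$ is orthogonal to all polynomials of degree below $M$ with respect to $z\,d\nu(z)$. Hence it has $M$ zeros $z_j\in[k_0,1]$, and

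$$P(z)=\prod_{j=1}^M(1-z/z_j).$$

Its coefficients are uniformly bounded, and $P(1)\le0$ for odd $M$. Now (15) gives (6) with $\eta=0$.

Finally, an orbit in $\Omega$ stays in its initial sublevel set, and $\gamma_t\to0$ by (13). The tolerances $b\gamma_t$ therefore vanish. ■

### A.5. Proof of Proposition 5

*Proof:* Put $c=P(1)$ for a stationary solver and $c=0$ for CG. Since $c<1$, almost every $y$ satisfies $(1-c)|a_i^Ty|\ne|c|\lambda\delta$ for all $i$. Fix such a $y$, and an open orthant $O$ with signs $s_i$. We show that preimages of null sets under $T|_O$ are null. Iterating from the null set $\mathbb R^n\setminus\Omega$ then proves the proposition.

*Regularity.* For a stationary solver, $T$ is analytic on $O$. For CG, let $V_\ell=[Fd,\dots,K^{\ell-1}Fd]$. Where $V_M$ has rank $\ell$, its first $\ell$ columns are independent, and $T$ equals

$$T_\ell(\theta)=\theta-V_\ell(V_\ell^TSV_\ell)^{-1}V_\ell^Td,\qquad T_0(\theta)=\theta.$$

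The maximal rank on $O$ is attained outside a relatively closed null set $Z$. Off $Z$, the entries of $T$ are ratios of functions analytic on $O$. Also $T(Z)$ is null, since each $T_\ell$ is smooth on the open set where it is defined.

The CG map is continuous. This is clear where the rank is $M$. Elsewhere, some polynomial allowed in Definition 3 annihilates $\theta-\bar\theta$. Comparison with that polynomial shows that the CG error at nearby points tends to zero.

In both cases, the Jacobian determinant of $T$ is either nonzero almost everywhere, or identically zero off $Z$ (take $Z=\emptyset$ for stationary solvers). The first alternative gives the claim, by the inverse function theorem. The second makes $T(O)$ null, by Sard's theorem. It remains to show that $T(O)$ has an interior point.

*Behavior near the origin.* For a stationary solver, (15) gives $r=cd+o(1)$ as $\theta\to0$ in $O$, because $F\to0$. Also $d_i\to\lambda\delta s_i-a_i^Ty$ and $T(\theta)=S^{-1}(r+A^Ty)\to0$. From $D\,T(\theta)=r+A^Ty-G\,T(\theta)$ we get

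$$T(\theta)_i=E_i\,\big[c\lambda\delta s_i+(1-c)\,a_i^Ty+o(1)\big]. \tag{16}$$

The function $1/\Upsilon$ is analytic, nondecreasing, positive, and tends to zero at the origin. It is therefore strictly increasing. For small $\varepsilon$, we may define $\theta(x)\in O$ continuously by $E=\varepsilon\operatorname{diag}(x)$, for $x\in[1,3]^n$.

At these points, (16) also holds for CG as $\varepsilon\to0$. Indeed, the spectrum of $K$ lies in $[1-3\varepsilon,1]$, so $\|r\|_{S^{-1}}\le3\varepsilon\|d\|_{S^{-1}}$. The condition number of $S$ is bounded, so $r\to0$.

Thus $T(\theta(x))/\varepsilon$ converges uniformly to $\Lambda x$, with $\Lambda$ diagonal and invertible. For small $\varepsilon$ and all $w$ near $\Lambda(2,\dots,2)^T$, the continuous map

$$x\mapsto x+\Lambda^{-1}\big(w-T(\theta(x))/\varepsilon\big)$$

sends $[1,3]^n$ into itself. By Brouwer's theorem it has a fixed point, so $\varepsilon w\in T(O)$. ■

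### A.6. Proof of Proposition 6

*Proof:* *Leading terms.* When $P(z)=1-zq(z)$, let $K_0,F_0$ be the matrices at $\theta^{(0)}$, and define

$$W_1=q(K_0)F_0A^T,\qquad W_{k+1}=P(G)W_k+q(G)A^T.$$

We first check that no $W_k$ has a zero row.

If $P(z)=1-z$, then $W_k=F_0A^T+A^TH_k(I-AF_0A^T)$, where $H_k=\sum_{l=0}^{k-2}(I-AA^T)^l\succeq0$. Row $i$ equals

$$a_i^T\big[(F_0)_{ii}I+H_k(I-AF_0A^T)\big].$$

A product of two positive semidefinite matrices has nonnegative eigenvalues. The bracket is therefore invertible, and the row is nonzero.

If the initial moduli are equal, the initial weight matrix is $\upsilon I$ for some $\upsilon>0$. Then $W_k=A^Tf_k(AA^T)$, for polynomials satisfying

$$xf_1(x)=\frac{x}{x+\upsilon}\Big[1-P\Big(\frac{x+\upsilon}{1+\upsilon}\Big)\Big],\qquad1-xf_{k+1}(x)=P(x)\big[1-xf_k(x)\big].$$

On $(0,1]$, induction gives $|1-xf_k(x)|<1$, so $f_k>0$ there. Since $a_i$ is a nonzero vector in the range of $AA^T$, row $i$ is again nonzero.

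*Induction on $t$.* Each component of $\theta^{(1)}$ is a nonconstant affine function of $y$. Its linear part is a row of $W_1$ or, for exact solves, of $EA^T(I+AEA^T)^{-1}$.

Suppose the open set of $y$ with $\theta^{(1)},\dots,\theta^{(t)}\in\Omega$ has full measure. On it, $\theta^{(t+1)}$ is analytic. If some $\theta_j^{(t+1)}$ vanishes on a set of positive measure, it vanishes on a ball. Choose $y_0$ in that ball such that $A^Ty_0\in\Omega$ and, when $P\not\equiv0$, $W_ky_0\in\Omega$ for all $k\le t+1$. Put $y=zy_0$, and regard the iterates and weights as holomorphic germs at $z=1$.

*Continuation.* These germs are built from $z$ and constants by finitely many sums, products, exponentials, and logarithms of germs that are nonzero at $1$. Reciprocals and real powers are instances of these operations. Any finite family so built can be continued along some path arbitrarily close to any given path from $1$.

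This follows by induction on the operations, and only a new logarithm $\log f$ needs comment. Continue the earlier germs along a nearby path, through a finite chain of closed discs. Each branch of $f$ has finitely many zeros in its disc. A further small perturbation of the path avoids them, and $\log f$ then continues too.

We can thus reach nonzero values of $z$ of arbitrarily small or large modulus. The update equations persist, as does $\theta_j^{(t+1)}\equiv0$. The weights become complex, but they remain finite and nonzero, with

$$|D_i^{(k)}|=\lambda p\,|\theta_i^{(k)}|^{p-2},\qquad1\le k\le t.$$

The following estimates use only these moduli, so they are uniform over branches.

For exact solves, let $z\to0$. We have $\theta^{(1)}=O(|z|)$ and $\theta^{(k+1)}=E^{(k)}(zA^Ty_0-G\theta^{(k+1)})$. Inductively, $E^{(k)}\to0$ and $\theta^{(k+1)}=o(|z|)$ for $1\le k\le t$. Hence

$$\theta_j^{(t+1)}=zE_j^{(t)}\big(a_j^Ty_0+o(1)\big)\ne0.$$

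For the other solvers, let $|z|\to\infty$. We have $\theta^{(1)}=z(W_1y_0+o(1))$. If $\theta^{(k)}=z(W_ky_0+o(1))$, then $D^{(k)}\to0$, so $F\to I$ and $S\to G$. The update $\theta-q(K)Fd$ then gives the same expansion for $k+1$. Hence $\theta_j^{(t+1)}\ne0$ for large $|z|$.

Both cases contradict $\theta_j^{(t+1)}\equiv0$. This completes the induction, and a countable union over $t$ finishes the proof. ■

### A.7. Proof of Proposition 7

*Proof:* Let $c=P(1)\in(1/2,1)$. Choose $y$ and signs $s_i$ such that

$$\lambda\delta<\|A^Ty\|_\infty<\frac{c}{1-c}\,\lambda\delta,\qquad s_i\,a_i^Ty<\lambda\delta\ \text{ for all }i. \tag{17}$$

The first condition is met by scaling, and the second by making $s_ia_i^Ty\le0$.

If no two columns are opposite, let $a_j$ be a longest column. Then $-\|a_j\|^2<a_i^Ta_j\le\|a_j\|^2$ for all $i$. Taking $y=-\omega a_j$, with $\omega\|a_j\|^2$ slightly above $\lambda\delta$, gives (17) with all $s_i=1$.

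Let $O$ have signs $s_i$. For stationary solvers, the derivation of (16) uses only $E\to0$, which follows from $\delta>0$. It is uniform for bounded $y$. Since $\theta_i=\lambda C'(\theta_i)E_i$,

$$\frac{T(\theta)_i}{\theta_i}\longrightarrow c+(1-c)\frac{s_i\,a_i^Ty}{\lambda\delta}\qquad\text{as }\theta\to0\text{ in }O.$$

By (17), each limit lies in $(0,1)$. For nearby observations and all sufficiently small $\theta\in O$, the ratios lie in a fixed compact subinterval of $(0,1)$. The orbit then stays in $O$ and tends to $0$. As $\|A^Ty\|_\infty>\lambda\delta$, the origin violates (2). ■

### A.8. Proof of Proposition 8

*Proof:* Let $n=M+1$ and $A=\operatorname{diag}(\alpha_1,\dots,\alpha_M,1)$. Choose distinct $\alpha_i\in(0,1)$ such that the numbers $k_i^\circ=2\alpha_i^2/(1+\alpha_i^2)$ satisfy

$$\prod_{i=1}^M(1-1/k_i^\circ)=3/4 .$$

This is possible because $M$ is even and each factor ranges over $(-\infty,0)$.

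Put $y_i^\circ=2/\alpha_i$ for $i\le M$, and $y_n^\circ=-5/2$. For $y$ near $y^\circ$, the unique minimizer has $\theta_i^*=(\alpha_iy_i-1)/\alpha_i^2$ for $i\le M$, and $\theta_n^*=y_n+1<0$. Write $x_i=\theta_i-\theta_i^*$ for $i\le M$, and consider the nonempty open set of pairs $(y,\theta)$ with

$$\|y-y^\circ\|<\varepsilon,\qquad|x_i|<\varepsilon,\qquad0<\theta_n<\varepsilon^2x_i^2\qquad(i\le M). \tag{18}$$

All estimates below are uniform on this set as $\varepsilon\to0$.

The matrix $K$ is diagonal, with entries $k_i=k_i^\circ+O(\varepsilon)$ for $i\le M$ and $k_n=1$. Direct computation gives

$$\bar\theta_i-\theta_i^*=\frac{x_i}{1+\alpha_i^2\theta_i}=\big(\tfrac12+O(\varepsilon)\big)x_i,\qquad\bar\theta_n=\frac{y_n\theta_n}{1+\theta_n}=\big(-\tfrac52+O(\varepsilon)\big)\theta_n .$$

The CG polynomial minimizes $\sum_{i=1}^nw_iP(k_i)^2$, where $w_i=S_{ii}(\theta_i-\bar\theta_i)^2$. For $i\le M$, $w_i$ is at least a positive constant times $x_i^2$, while $w_n=O(\theta_n)$. By (18), $w_n/w_i=O(\varepsilon^2)$.

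Comparison with $\prod_{i\le M}(1-z/k_i)$ shows that $P(k_i)=O(\varepsilon)$ for $i\le M$. Interpolation at the separated nodes $0,k_1,\dots,k_M$ then gives $P(1)=3/4+O(\varepsilon)$. By (8), one step acts as

$$x_i\mapsto\big(\tfrac12+O(\varepsilon)\big)x_i,\qquad\theta_n\mapsto\big(\tfrac18+O(\varepsilon)\big)\theta_n .$$

Since $1/8<(1/2)^2$, the set (18) is invariant for small $\varepsilon$. The orbit stays in $\Omega$ and converges to $(\theta_1^*,\dots,\theta_M^*,0)\ne\theta^*$. ■
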